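# A Liveness Dichotomy for Lossy Channel Systems with Regular Send and Receive Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liveness is undecidable for lossy channel systems. We determine exactly when it becomes decidable if the words sent and the words received on each channel are confined, separately, to fixed regular languages. The criterion compares the rates at which receive loops embed, as subwords, into send loops. Either every channel eventually acts as a counter up to a bounded error, and all action-based ω-regular properties are decidable, or one channel suffices for undecidability. All the decidable cases lie in a single class, the *trace scalar* systems. It contains vector addition systems, trace bounded lossy channel systems, and models of the alternating bit and go-back-N protocols with unboundedly many sessions. We prove that its members have computable reachability sets and that membership is decidable. We also show that, for general well-structured systems, trace boundedness and computable accelerations do not suffice to decide liveness, contrary to a published claim.

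**Keywords.** Lossy channel system, model checking, bounded language, forward analysis, dichotomy.

## 1. Introduction

**General Context.** A lossy channel system (LCS) is a finite automaton with unbounded FIFO channels from which messages may disappear. Safety is decidable for these systems [2]. Liveness is not [3], and their reachability sets cannot be computed [13], so forward analyses [1, 10] may diverge. One would like a class in which both problems are solvable, which contains actual protocols, and whose members an algorithm can recognise.

**The Bounded Case.** Chambart, Finkel and Schmitz [6] propose the *trace bounded* systems, whose traces lie in some $w_1^*\cdots w_n^*$. They prove this property decidable for complete deterministic well-structured transition systems (WSTS) with computable accelerations. They also identify what it excludes, namely concurrent loops and the main loop of a protocol. To treat the alternating bit protocol, they have to normalise commutations and bound the number of sessions.

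The closest other results also rest on bounded languages. Schnoebelen [14] shows that repeated reachability is NP-complete for flat LCS. For perfect channels, Bollig, Finkel and Suresh [5] decide reachability and termination when the sends, or the receives, of each channel follow a given bounded language. They do so by turning channels into counters. A classification of channel systems is known in terms of network topology [7]. We know of none in terms of the messages exchanged.

**This Work.** We find the exact condition of which these boundedness assumptions are special cases. Let $\lambda(w,r)$ be the asymptotic number of copies of $r$ that can be received, per copy of $w$ sent. Four words form a *crossing* when
$$\lambda(w_0,r_0)\,\lambda(w_1,r_1)>\lambda(w_0,r_1)\,\lambda(w_1,r_0).$$
Thus the absence of crossings says that the matrix of rates has rank at most one. A control graph is *scalar* if the loops at a vertex never form a crossing on a channel. An LCS is *trace scalar* if some scalar graph reads all its traces.

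Throughout, *liveness* means model checking ω-regular properties of sequences of transitions. All channels are lossy and have no emptiness test. We prove three results.

1. For trace scalar LCS, the reachability set is computable and liveness is decidable (Theorem 8).
2. It is decidable whether an arbitrary LCS is trace scalar (Theorem 11).
3. Fix prefix-closed regular languages for the sends and for the receives of each channel. Either every LCS that obeys them is trace scalar, or liveness is undecidable for the LCS that obey them. One can decide which case holds (Theorem 17).

So one decidable class contains every restriction of this form that makes liveness decidable. No determinism is assumed. When only one end of each channel is constrained, the criterion is boundedness of that end (Corollary 20). When both ends are constrained it is strictly more liberal, as cumulative acknowledgements show.

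We do not use the liveness theorem of [6]. It is false at the stated level of generality (Section 6.2), although its instance for LCS follows from our results.

Several ideas are borrowed. The use of two semi-algorithms, and the removal of prefixes in Lemma 14, come from [6]. Lemma 9 adapts the Karp–Miller construction [12] and the search for nonnegative cycles used for Petri nets [8]. Proposition 19 uses the principle that a bounded computation can afford only finitely many losses [3, 13].

## 2. Background

### 2.1 A Running Example

Consider a go-back-N protocol with sequence numbers in $M=\mathbb Z/N\mathbb Z$, where $N\ge3$. The sender transmits and retransmits the frames of its window on a data channel. The receiver takes only the frame it expects, and then acknowledges it one or more times on a second channel. Acknowledgements are cumulative: the sender takes any one that differs from the last it took, and slides its window. Stale messages are removed by losses, as in the alternating bit protocol of [6].

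The words sent and received lie in the following languages.

| Channel | Sent | Received |
|---|---|---|
| data | $M^*$ | prefixes of $(0\,1\cdots(N-1))^*$ |
| ack | prefixes of $(0^+1^+\cdots(N-1)^+)^*$ | words with no two equal adjacent letters |

Neither language of the second channel is bounded. Still, one number describes what this channel can deliver: how far around $\mathbb Z/N\mathbb Z$ the receiver is ahead of the sender.

### 2.2 Definitions

**Words.** We write $\preceq$ for the scattered subword ordering, which is a well quasi ordering (wqo) by Higman's Lemma. The set of letters of $w$ is $\mathrm{alph}(w)$. The *greedy* embedding of one word in another is the leftmost one. It yields two facts.

- **(S1)** If $s_1\cdots s_k\preceq w_1\cdots w_k$, then $s_i\preceq w_i$ for some $i$.
- **(S2)** If $s\not\preceq w$, then $w$ is a concatenation of at most $2|s|$ factors, each of which is a single letter or avoids some letter of $s$.

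A language is *bounded* if it is included in some $w_1^*\cdots w_n^*$ [11].

**Lossy Channel Systems.** An LCS $\mathcal S$ has finite sets $Q$ of states, $C$ of channels, $M$ of messages and $\Delta$ of transitions, and an initial state $q_0$. Each transition is an edge of the control graph and carries an operation $c!a$, $c?a$ or $\mathsf{nop}$. For $u\in\Delta^*$, we write $!_cu$ and $?_cu$ for the words sent and received on $c$.

A configuration $x$ consists of a state and a word $x_c$ for each channel. Configurations with the same state are ordered componentwise by $\preceq$. The initial configuration $x_0$ has state $q_0$ and empty channels.

Let $u$ be a path from the state of $x$ to the state of $y$. In the usual lossy semantics, $x\xrightarrow{u}y$ holds if and only if, for every $c$,
$$?_cp\preceq x_c\cdot{!_cp}\ \text{ for all prefixes $p$ of $u$},\qquad\text{and}\qquad ?_cu\cdot y_c\preceq x_c\cdot{!_cu}.\tag{1}$$
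If some $y$ exists, then $u$ is a *trace* from $x$. There is then a largest such $y$, written $u(x)$. It holds what remains of $x_c\cdot{!_cu}$ after the greedy embedding of $?_cu$, and it is monotone in $x$.

We write $T(X)$ for the set of traces from a set $X$ of configurations, and $T(\mathcal S)=T(\{x_0\})$. The set $\mathrm{Post}(X,B)$ consists of the configurations reached from $X$ by words of $B$. It is downward closed.

The *liveness problem* asks whether some infinite trace from $x_0$ belongs to a given ω-regular subset of $\Delta^\omega$. After a product with a Büchi automaton, it asks whether some infinite trace uses a given set $F$ of transitions infinitely often.

**Ideals.** An *ideal* is a nonempty, directed, downward closed set, that is, the downward closure of an increasing sequence. We use the following standard facts [1, 9].

- The ideals of $M^*$ are the concatenations of *atoms* $(a+\varepsilon)$ and $D^*$, with $a\in M$ and $\emptyset\ne D\subseteq M$.
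- An ideal $I$ of configurations is given by a state and one ideal $I_c$ per channel.
- Every downward closed set is a finite union of ideals. An ideal included in a finite union of downward closed sets is included in one of them.
- Inclusion of ideals is a decidable wqo, and $\mathrm{Post}(I,\{t\})$ is computable for $t\in\Delta$.

To compute a downward closed set means to compute it as a finite union of ideals.

**Contracts.** A *contract* assigns to each channel $c$ two nonempty prefix-closed regular languages $W_c,R_c\subseteq M^*$. A system *obeys* it if $!_cu\in W_c$ and $?_cu\in R_c$ for all $c$ and all $u\in T(\mathcal S)$.

## 3. Scalar Channels

### 3.1 Rates and Crossings

Let $w\in M^*$ and $r\in M^+$. The position in $r$ reached by the greedy embedding of $r^\omega$ into $w^m$ is ultimately periodic in $m$. Hence
$$\max\{n\mid r^n\preceq w^m\}=\lambda(w,r)\,m+O(1)$$
for a computable rational number $\lambda(w,r)$, the *rate*. It has the following properties.

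- **(R1)** $\lambda(w^i,r^j)=\frac ij\lambda(w,r)$. Moreover $\lambda(w,r)>0$ if and only if $\mathrm{alph}(r)\subseteq\mathrm{alph}(w)$.
- **(R2)** If $r\preceq w$, then $\lambda(w,r)\ge1$. If $r\not\preceq w$, then $\lambda(w,r)\le1$.

The last inequality holds because each copy of $r$ must then straddle its own boundary between copies of $w$.

**Definition 1.** A *crossing* is a tuple $(w_0,w_1;r_0,r_1)$, with $r_0,r_1$ nonempty, such that
$$\lambda(w_0,r_0)\lambda(w_1,r_1)>\lambda(w_0,r_1)\lambda(w_1,r_0).$$
Four sequences of transitions $u_0,u_1,v_0,v_1$ *cross on* $c$ if $(!_cu_0,!_cu_1;?_cv_0,?_cv_1)$ is a crossing.

For instance, $(a,b;a,b)$ is a crossing. So is $(aab,abb;aab,abb)$, whose rates are $1$ on the diagonal and $1/2$ off it. By (R1), replacing the four words by positive powers preserves crossings. Also by (R1), there is no crossing if $w_0,w_1$ are powers of one word, or if $r_0,r_1$ are.

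**Definition 2.** A finite graph labelled by transitions, or by operations, is *scalar* if no four closed walks at a common vertex cross on any channel. A language is *scalar* if all its words label paths of one scalar graph. An LCS is *scalar* if its control graph is, and *trace scalar* if $T(\mathcal S)$ is.

A graph stays scalar if we take its product with a finite automaton, erase all operations on a channel, or add channels that are only written. Scalar languages include the finite languages and the languages $u^*$. They are closed under subsets, factors and finite unions. They are also closed under concatenation: for each edge of the first graph, add copies of it leading to every vertex of the second. This creates no cycle.

### 3.2 Gauges

A *measure* is a function from words to $\mathbb N$ obtained by summing nonnegative integer weights along the run of a complete deterministic finite automaton. For a measure $\sigma$, put $\bar\sigma(w)=\lim_n\sigma(w^n)/n$. Then $\sigma(w^n)=n\bar\sigma(w)+O(1)$ for each fixed $w$.

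**Lemma 3.** *Let $w_*,r_*$ be words with $\emptyset\ne D=\mathrm{alph}(r_*)\subseteq\mathrm{alph}(w_*)$. One can construct measures $\sigma$ on $M^*$ and $\rho$ on $D^*$ with the following properties.*

- *(a) $|\sigma(ww')-\sigma(w)-\sigma(w')|$ and $|\sigma(w)-\bar\sigma(w)|$ are uniformly bounded, and likewise for $\rho$.*
- *(b) $\rho(rs)\ge\rho(r)+|s|$, and $\sigma$ is bounded on the words that avoid some letter of $D$.*
- *(c) Suppose that $w_*\in\mathcal W\subseteq M^*$, that $r_*\in\mathcal R\subseteq D^*$, and that there is no crossing in $\mathcal W^2\times\mathcal R^2$. Then $\lambda(w,r)=\bar\sigma(w)/\bar\rho(r)$ for all $w\in\mathcal W$ and all nonempty $r\in\mathcal R$.*

*Proof.* Let $\sigma_0(w)$ be the length of the longest prefix of $r_*^\omega$ that embeds in $w$. Let $\rho_0(r)$ be the length of the shortest prefix of $w_*^\omega$ in which $r$ embeds. Both are measures, whose automata store the current position modulo the period, and both satisfy (b).

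Greedy embedding is monotone in its starting position and commutes with shifts by one period. So starting inside the first period, rather than at its beginning, moves the final position by at most one period. This gives the first bound in (a), and the second follows by applying it to $w^n$.

We have $\bar\sigma_0(w)=|r_*|\lambda(w,r_*)$ and $\bar\rho_0(r)=|w_*|/\lambda(w_*,r)$. Multiplying $\sigma_0$ and $\rho_0$ by suitable positive integers gives measures with
$$\frac{\bar\sigma(w)}{\bar\rho(r)}=\frac{\lambda(w,r_*)\,\lambda(w_*,r)}{\lambda(w_*,r_*)}.$$
In case (c), neither $(w,w_*;r,r_*)$ nor $(w_*,w;r,r_*)$ is a crossing. So the right-hand side equals $\lambda(w,r)$. ∎

**Definition 4.** A *gauge* for a pair of languages $(W,R)$ consists of measures $\sigma,\rho$ and a constant $K$. We require $\rho(rs)\ge\rho(r)+|s|$ on $\mathrm{alph}(R)^*$ and, for all $w\in W$ and $r\in R$:

- **(G1)** if $r\preceq w$, then $\rho(r)\le\sigma(w)+K$;
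- **(G2)** if $\rho(r)+K\le\sigma(w)$, then $r\preceq w$.

The pair $(W,\{\varepsilon\})$ always has the zero gauge.

**Lemma 5.** *Let $W$ and $R$ be the sets of path labels of two strongly connected finite graphs over $M\cup\{\varepsilon\}$, with $\mathrm{alph}(R)\subseteq\mathrm{alph}(W)$. Let $\mathcal W$ and $\mathcal R$ be the labels of the closed walks at one chosen vertex of each graph. The following are equivalent:*

1. *there is no crossing in $\mathcal W^2\times\mathcal R^2$;*
2. *$(W,R)$ has a gauge;*
3. *no crossing has $w_0^*,w_1^*\subseteq W$ and $r_0^*,r_1^*\subseteq R$.*

*These conditions are decidable. When they hold, one can compute a gauge in which $\sigma$ is bounded on the words avoiding a letter of $\mathrm{alph}(R)$.*

*Proof.* Assume $R\neq\{\varepsilon\}$. Choose $w_*\in\mathcal W$ and $r_*\in\mathcal R$ that contain all the letters of $W$ and of $R$ respectively. Take $\sigma,\rho$ from Lemma 3.

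(1 ⇒ 2). There is $k\ge1$ such that all $w\in W$ and $r\in R$ extend to words $\hat w\in\mathcal W$ and $\hat r\in\mathcal R$ by adding at most $k$ letters on each side.

If $\varepsilon\neq r\preceq w$, then $\hat r\preceq w_*^k\hat ww_*^k$. By (R2) and Lemma 3(c), $\bar\rho(\hat r)\le\bar\sigma(w_*^k\hat ww_*^k)$. By Lemma 3(a), $\rho(r)\le\sigma(w)+O(1)$.

If $r\not\preceq w$, then $r_*^k\hat rr_*^k\not\preceq\hat w$, since any embedding would map the factor $r$ into the factor $w$. So $\bar\sigma(\hat w)\le\bar\rho(r_*^k\hat rr_*^k)$, and $\sigma(w)\le\rho(r)+O(1)$.

(2 ⇒ 3). For any gauge, (G1) and (G2) applied to the pairs $(w_i^m,r_j^n)$ give $\lambda(w_i,r_j)=\bar\sigma(w_i)/\bar\rho(r_j)$. These rates do not form a crossing.

(3 ⇒ 1) is immediate.

So the conditions hold exactly when the measures of Lemma 3 admit some constant $K$. Both $\preceq$ and its complement are rational relations. By Parikh's Theorem, the values of $\sigma(w)-\rho(r)$ on the restriction of either relation to $W\times R$ form an effectively semilinear set. We can therefore decide whether $K$ exists, and find it. ∎

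In a strongly connected graph, an *orphan* of $c$ is a letter that is received on $c$ but never sent on $c$.

**Lemma 6.** *It is decidable whether a graph is scalar. If $u_0,u_1,v_0,v_1$ cross, then $\{u_0,u_1,v_0,v_1\}^*$ is not a scalar language.*

*Proof.* Fix a channel $c$ and a vertex $q$. Let $H$ be the strongly connected component of $q$. Let $H'$ be the component of $q$ after deleting from $H$ the edges that receive orphans of $c$. In a crossing, $\mathrm{alph}(r_i)\subseteq\mathrm{alph}(w_i)$ by (R1). So the receiving walks of a crossing at $q$ lie in $H'$. Lemma 5, applied to the sends of $H$ and the receives of $H'$, decides whether such a crossing exists.

For the second claim, note that if a finite graph reads every word of a monoid, then so does one of its components. Otherwise, concatenate one unreadable word per component, and repeat the result once per vertex. A path with this label stays in one component during a whole repetition, which is impossible.

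Suppose that a scalar graph reads $\{u_0,u_1,v_0,v_1\}^*$, and let $H$ be a component that does. The words $v_0,v_1$ receive no orphan of $c$ in $H$. So after the deletion above, some component $H'$ reads $\{v_0,v_1\}^*$. At a vertex of $H'$, the sends of $H$ and the receives of $H'$ satisfy condition 1 of Lemma 5 but not condition 3, a contradiction. ∎

### 3.3 Crossed Contracts

A contract is *crossed* if, for some channel $c$, there are words $r\preceq w$ and a crossing $(w_0,w_1;r_0,r_1)$ with
$$w\{w_0,w_1\}^*\subseteq W_c\qquad\text{and}\qquad r\{r_0,r_1\}^*\subseteq R_c.$$

**Lemma 7.** *It is decidable whether a contract is crossed. If it is not, every LCS that obeys it is trace scalar.*

*Proof.* Take trim deterministic automata for $W_c$ and $R_c$. Call a pair of their states *feasible* if it is reached by words $w$ and $r$ with $r\preceq w$. This is decidable. Let $G$ be the graph whose vertices assign a feasible pair to each channel, and whose edges apply one operation. By (1), $G$ reads the operations of every trace of a system that obeys the contract.

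If $G$ has a crossing, the contract is crossed. Conversely, suppose that the contract is crossed. Raise each $w_i$ to a power so that $r_i\preceq w_i$, and let $u_i$ send $w_i$ and then receive $r_i$. Then $G$ reads $\{u_0,u_1\}^*$, so it is not scalar by Lemma 6.

Thus the contract is crossed exactly when $G$ is not scalar. If $G$ is scalar, replace each edge by one edge per transition of $\mathcal S$ with the same operation. The result is a scalar graph reading $T(\mathcal S)$. ∎

**Examples.** If $W_c$ or $R_c$ is bounded, then $w_0,w_1$ or $r_0,r_1$ commute [11], and are powers of one word. So $c$ contributes no crossing. This covers:

- one-letter channels, and hence vector addition systems with states;
- all trace bounded LCS;
- the alternating bit protocol of [6], where both channels receive prefixes of $(01)^\omega$;
- the data channel of Section 2.1.

On the acknowledgement channel of Section 2.1, a send loop $w$ makes some number $k(w)\ge0$ of turns around $\mathbb Z/N\mathbb Z$. A nonempty receive loop $r$ needs some number $k'(r)\ge1$ of turns, and repeated acknowledgements are of no use to it. Hence $\lambda(w,r)=k(w)/k'(r)$, and the running example is trace scalar.

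It matters here that stale messages are dropped by losses. A contract that allows duplicates to be both sent and explicitly received is crossed.

## 4. Verifying Trace Scalar Systems

**Theorem 8.** *Given a trace scalar LCS, one can compute its reachability set and decide its liveness problem.*

We first treat systems in which one gauge per channel is valid throughout. We then decompose an arbitrary scalar system into such systems.

### 4.1 Gauged Systems

**Lemma 9.** *Let $\mathcal S$ be an LCS. For each channel, let $(W_c,R_c)$ be prefix-closed regular languages given with a gauge. Suppose that every control path $u$ from $q_0$ has $!_cu\in W_c$ and $?_cu\in R_c$. Then the reachability set is computable and liveness is decidable.*

*Proof.* Let $K$ be the largest constant of the gauges. Products with finite automata preserve the hypothesis. So we may assume that the control state determines the states of deterministic automata for $\sigma_c$, $\rho_c$ and $R_c$. Write $R_c(q)$ for the residual of $R_c$ at state $q$.

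A path $u$ from $q_0$ is *feasible on $c$* if $?_cp\preceq{!_cp}$ for all its prefixes $p$. For such a path ending in $q$, put
$$d_c(u)=\sigma_c(!_cu)-\rho_c(?_cu),\qquad E_c(u)=\{s\in R_c(q)\mid {?_cu}\cdot s\preceq{!_cu}\}.$$
We use four observations.

- Each transition changes the vector $d$ by a fixed integer vector, its *effect*.
- A receive $c?a$ is feasible if and only if $a\in E_c$, and it turns $E_c$ into $a^{-1}E_c$. A send $c!a$ turns $E_c$ into $E_c\cup(E_ca\cap R_c(q))$. These rules are monotone for inclusion.
- By (G1), every $s\in E_c$ has $|s|\le d_c+K$. So $d_c\ge-K$, and each value of $d_c$ allows finitely many sets $E_c$.
- By (G2), any step after which $d_c\ge K$ is feasible on $c$.

*The tree.* A node is labelled by a state and, for each channel, by either a pair $(E_c,d_c)$ or $\omega$. The root has state $q_0$ and the pairs $(\{\varepsilon\},0)$. A node has one child for each outgoing transition that is feasible on its finite components.

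The label of the child is first computed by the rules above. Suppose that some ancestor has the same state and the same $\omega$-components, and that its finite components satisfy $E'_c\subseteq E_c$ and $d'_c\le d_c$, with $d'_c<d_c$ for at least one $c$. We then choose one such ancestor and *accelerate*: every component with $d'_c<d_c$ becomes $\omega$. A node with the same label as an ancestor is not expanded.

This tree is finite. On an infinite branch, the set of $\omega$-components is eventually constant, so accelerations stop. For a given state, $E_c$ is a monotone function of what remains in $c$ after greedy embedding. By Higman's and Dickson's Lemmas, there is an infinite subsequence with constant state along which all finite $E_c$ and $d_c$ are nondecreasing. Since no acceleration occurs, the $d_c$ are constant along it. It therefore has finitely many labels, and one repeats, a contradiction.

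Identifying each unexpanded node with its ancestor gives a finite deterministic automaton $H$. Every trace labels a path from its root.

*Claim.* Let $\pi$ be a path of $H$ from the root to a node, and let $n\in\mathbb N$. There is a trace $u\succeq\pi$ ending in the state of that node, such that $E_c(u)\supseteq E_c$ on its finite components and $d_c(u)\ge n$ on its $\omega$-components.

We argue by induction on $\pi=\pi't$. Take a trace $u'$ for $\pi'$ with a much larger bound. If the last edge does not accelerate, then $u't$ works. Otherwise let $v$ be the path in the tree from the chosen ancestor to the new node, and take $u'tv^{n+K}$.

On the components that were finite before this edge, $v$ can be repeated by monotonicity, and each repetition leaves a superset of $E_c$. On the accelerated components, each repetition increases $d_c$. On the older $\omega$-components, $d_c$ stays above both $K$ and $n$, by the choice of $u'$. This proves the claim.

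*Liveness.* Some infinite trace uses $F$ infinitely often if and only if $H$ has a closed walk that uses $F$ and has a nonnegative effect.

Indeed, such a trace follows a path in $H$ and keeps $d\ge-K$, so Dickson's Lemma gives the walk. Conversely, a closed walk contains no acceleration. By the claim, we can reach its first node with $d_c$ large on the $\omega$-components, and then repeat it forever. The existence of such a walk is decidable by Parikh's Theorem.

*The reachability set.* Modify $\mathcal S$ so that it may *close* any channel at any time. Once $c$ is closed, a send $c!a$ becomes a $\mathsf{nop}$ *tagged* $(c,a)$. The hypothesis is preserved, since $W_c$ is prefix-closed.

A configuration $y$ with state $q$ is reachable in $\mathcal S$ exactly when the new system has a trace ending in $q$ whose tags for each $c$ contain $y_c$ as a subword. For the nontrivial direction, close $c$ after the shortest prefix of $!_cu$ in which $?_cu$ embeds.

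By the claim, the traces of the new system ending in $q$ have the same downward closure as the regular language read by its automaton $H$ up to $q$. Decompose this closure into ideals and project each ideal on the tags. This gives the reachability set. ∎

### 4.2 Scalar Systems

**Proposition 10.** *Given a scalar LCS and an ideal $I$, one can compute $\mathrm{Post}(I,\Delta^*)$. Given also $F\subseteq\Delta$, one can decide whether some configuration of $I$ has an infinite trace using $F$ infinitely often.*

*Proof.* We use induction on $|\Delta|$, the case $\Delta=\emptyset$ being trivial. If the transitions do not all lie in one strongly connected component, each component has fewer transitions. We treat the components in topological order, computing the ideals through which each is entered. An infinite trace eventually stays in one of them.

Assume now that the control graph is strongly connected. Let $U$ be the set of channels that have an orphan. For $c\in U$, let $\mathcal S_c$ be the system without the transitions that receive orphans of $c$. The induction hypothesis applies to it.

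Call *old* the messages present at the start of a run. Once $c\in U$ has delivered a message that is not old, it holds no old message, and hence no orphan. From that step on, the run is a run of $\mathcal S_c$.

We describe the part of the run before any such step by a system $\mathcal S_I$ that starts with empty channels. For each $c$, its control stores a nonempty left quotient $J_c$ of $I_c$, initially $I_c$ itself. There are finitely many such quotients. Sends are unchanged, and a receive $c?a$ is performed in one of two ways.

- It may be *simulated*. It is then a $\mathsf{nop}$ that replaces $J_c$ by $a^{-1}J_c$, provided this is nonempty.
- If $c\notin U$, it may be *real*. It is then an actual receive, and it sets $J_c$ to $\{\varepsilon\}$.

A content $z_c$ of $\mathcal S_I$ stands for the contents $J_cz_c$ of $\mathcal S$. The finite runs of $\mathcal S_I$ then represent exactly the runs from $I$ in which the channels of $U$ deliver only old messages. The same holds for infinite runs, provided we keep only those with finitely many simulated receives. This is an ω-regular condition.

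Lemma 9 applies to $\mathcal S_I$. A channel of $U$ has no real receive, so it has the zero gauge. On any other channel, the sends and the real receives label paths of the control graph of $\mathcal S$, so Lemma 5 provides a gauge.

We can thus compute the set $X$ represented by the reachable configurations of $\mathcal S_I$. The reachability set from $I$ is the union of $X$ and of the sets reachable from $X$ in the systems $\mathcal S_c$. An infinite trace using $F$ infinitely often exists if and only if there is one in $\mathcal S_I$ with finitely many simulated receives, or one in some $\mathcal S_c$ from an ideal of $X$. ∎

*Proof of Theorem 8.* Enumerate the scalar graphs $G$, using Lemma 6, until one reads $T(\mathcal S)$. This inclusion is decidable: it reduces to control-state reachability [2] in the product of $\mathcal S$ with an automaton for the words that $G$ does not read.

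The product $\mathcal S\times G$, started at any vertex of $G$, is scalar. Its reachable configurations project onto those of $\mathcal S$. By König's Lemma, so do its infinite traces. It stays scalar after a product with a Büchi automaton, and Proposition 10 applies. ∎

## 5. Deciding Trace Scalarity

**Theorem 11.** *It is decidable whether an LCS is trace scalar. If it is, one can compute a scalar graph that reads all its traces.*

We run two semi-algorithms in parallel.

### 5.1 Trace Scalarity

The enumeration in the proof of Theorem 8 halts exactly on the trace scalar systems, and it returns the graph.

### 5.2 Trace Non-Scalarity

**Overview.** The obvious witness is a configuration with four loops that cross. It is not enough. Consider a channel initialised to $a^n\#$ for an arbitrary $n$, and a system that repeatedly copies the content up to $\#$, dropping one $a$ in each round. No round returns to a larger configuration. The source of trouble appears only at the ideal $a^*(\#+\varepsilon)$, where an unbounded amount of usable content is consumed and rebuilt in every round. We therefore need a second kind of witness. We search for both using Proposition 10 as the acceleration step.

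**Witnesses.** A *context* is a pair $(\Gamma,C')$ with $\Gamma\subseteq\Delta$ and $C'\subseteq C$. It defines a subsystem that uses only the transitions of $\Gamma$ and stores only the *live* channels, those of $C'$. Operations on the other channels always succeed. Configurations, traces and $\mathrm{Post}$ refer to this subsystem. Crossings and scalarity always refer to the original operations, on all channels. Let $D_c$ be the set of letters received on $c$ by transitions of $\Gamma$.

A *scheme* is a regular language $B\subseteq\Gamma^*$ given with a scalar graph that reads it. Proposition 10, applied to a product, computes $\mathrm{Post}(I,B)$. We write $I\Rightarrow_BJ$ when $J\subseteq\mathrm{Post}(I,B)$. By monotonicity, $I\Rightarrow_BJ$ and $J\Rightarrow_{B'}J'$ imply $I\Rightarrow_{BB'}J'$.

The *derivable* triples $(\Gamma,C',I)$ are generated from $(\Delta,C,{\downarrow}x_0)$ by three rules:

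1. replace $I$ by an ideal $J$ such that $I\Rightarrow_BJ$ for some scheme $B$;
2. replace $\Gamma$ by a subset;
3. remove a channel $c$ from $C'$ and from $I$, provided $D_c^*\subseteq I_c$.

They are recursively enumerable. Every trace from a derivable triple is a factor of a trace of $\mathcal S$. For rule 3, this is because we can take the whole word to be received on $c$ as its initial content.

For $D\subseteq M$, let $\tilde D$ be a word listing the letters of $D$.

**Definition 12.** A *crossing fork* is a derivable triple $(\Gamma,C',{\downarrow}x)$ with four words that cross, each of which leads from $x$ to $x$.

A *flush* consists of a derivable triple $(\Gamma,C',I)$, a scheme $B$, a channel $c$, a nonempty set $D\subseteq M$ and a letter $b\in D_c$. We require that every letter of $D_c$ is sent on $c$ by some transition of $\Gamma$. We also require that, for all $z\in I$ and $n\in\mathbb N$, there are $y\in I$ and $u\in B$ with $y\xrightarrow{u}z$ such that:

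- $u$ contains every transition of $\Gamma$;
- $?_cu$ has a factor in $D^n$;
- $!_cu$ has a factor that avoids $b$ and contains $\tilde D^n$ as a subword.

Both kinds of witness are recursively enumerable. To check a flush, use finite control to check that $u\in B$ contains all of $\Gamma$, and to guess the two factors. Count the letters of the first factor, and the successive occurrences of $\tilde D$ in the second, on two new one-letter channels that are only written. The resulting system is scalar. The condition says that the ideal $I\times1^*\times1^*$ is reachable from $I$, which Proposition 10 decides.

Theorem 11 thus follows from the next statement.

**Proposition 13.** *An LCS is not trace scalar if and only if it has a crossing fork or a flush.*

**A Witness Implies Non-Scalarity.** Given a crossing fork, all products of its four words are factors of traces. So $T(\mathcal S)$ is not scalar, by Lemma 6.

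Suppose there is a flush, and that a scalar graph with $k$ vertices reads $T(\mathcal S)$. Delete its edges with labels outside $\Gamma$. Fix $n$ and apply the definition $k$ times, working backwards. This gives a trace $u_1\cdots u_k$ from $I$ in which every $u_i$ satisfies the three conditions.

The graph reads this trace, so it reads some $u_i$ inside one component. The labels of that component are exactly $\Gamma$, so it has no orphan of $c$, and Lemma 5 gives a gauge for it. The two factors $r\in D^n$ and $w$ satisfy $r\preceq w$. Hence
$$n\le\rho(r)\le\sigma(w)+K.$$
Since $w$ avoids $b$, the right-hand side is bounded by a constant depending only on the component. This is false for large $n$.

**Non-Scalarity Implies a Witness.** Assume that $T(\mathcal S)$ is not scalar. Call a derivable triple *bad* if its set of traces is not scalar. Fix the context $(\Gamma,C')$ of a bad triple with $|\Gamma|+|C'|$ minimal. All ideals below are taken in this context. Rule 3 can only add traces, so minimality gives:

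> **(★)** If $J$ is derivable and bad, and $c$ is live, then $D_c^*\not\subseteq J_c$.

In particular, $D_c\neq\emptyset$ for live $c$.

A *cycle* at $I$ is a scheme $B$ with $I\Rightarrow_BI$. The ideal $I$ is *recurrent* if every scalar language is disjoint from some cycle at $I$. A derivable recurrent ideal is bad, because every cycle at $I$ meets $T(I)$.

**Lemma 14.** *Some derivable ideal is recurrent. Every such ideal has a cycle all of whose words contain every transition of $\Gamma$. Moreover, for live $c$, every letter of $D_c$ is sent on $c$ by a transition of $\Gamma$.*

*Proof.* Enumerate the scalar graphs, and let $L_n$ be the set of words of $\Gamma^*$ read by one of the first $n+1$. These languages are increasing, regular, scalar and closed under factors. Every scalar subset of $\Gamma^*$ lies in one of them. Put $B_n=L_n\Gamma\setminus L_n$, which is a scheme.

Start from a bad ideal $I_0$. Given a bad $I_n$, we have
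$$T(I_n)\subseteq L_n\cup\bigcup_JB_n\,T(J),$$
where $J$ ranges over the finitely many maximal ideals of $\mathrm{Post}(I_n,B_n)$. By the closure properties of scalar languages, one of these ideals is bad. Call it $I_{n+1}$.

Since ideals are well quasi ordered, there is an $i$ such that $I_i\subseteq I_j$ for infinitely many $j>i$. For each such $j$, the scheme $B_i\cdots B_{j-1}$ is a cycle at $I_i$ disjoint from $L_{j-1}$. So $I_i$ is recurrent.

Let $I$ be derivable and recurrent. Let $\Gamma'$ be the set of transitions $t$ such that some cycle at $I$ has $t$ in all its words. Partition any cycle according to the set of transitions occurring in a word. Since $I$ is an ideal, one of the parts is still a cycle, and it is included in $\Gamma'^*$. So $I$ is recurrent in the context $(\Gamma',C')$, and $\Gamma'=\Gamma$ by minimality. Concatenating one cycle per transition gives the required cycle $B_*$.

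Finally, let $c$ be live, and take $s\in D_c^*\setminus I_c$ by (★). Some word of $B_*^{|s|+1}$ is a trace from some $y\in I$. If a letter of $D_c$ were never sent, its last reception would come from $y_c$, and so would all earlier receptions on $c$. These contain $s$ as a subword, so $s\in I_c$, a contradiction. ∎

**Lemma 15.** *Either there is a flush, or some derivable ideal of the form ${\downarrow}x$ is recurrent.*

*Proof.* Let $I$ be derivable and recurrent, and let $B$ be a positive power of the cycle $B_*$ of Lemma 14. By (★), we can choose the power so that $?_cu\notin I_c$ for all $u\in B$ and all live $c$.

Let $(z_k)$ be an increasing sequence with downward closure $I$. Choose $y_k\in I$ and $u_k\in B$ with $y_k\xrightarrow{u_k}z_k$. Let $\ell_c(k)$ be the length of the longest prefix of $?_cu_k$ that belongs to $I_c$.

*Case 1: all the $\ell_c(k)$ are at most some $\ell$.* Since $I$ is directed, there is $x\in I$ such that each $x_c$ contains, as subwords, all words of $I_c$ of length at most $\ell$.

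Consider any embedding in (1) for $y_k\xrightarrow{u_k}z_k$. The part mapped into $(y_k)_c$ belongs to $I_c$. It is therefore a proper prefix of $?_cu_k$, of length at most $\ell$, and it also embeds in $x_c$. Hence $x\xrightarrow{u_k}z_k$ for all $k$, that is, ${\downarrow}x\Rightarrow_BI$.

The ideal ${\downarrow}x\subseteq I$ is derivable. If $B'$ is a cycle at $I$ disjoint from $L_n$, then $BB'$ is a cycle at ${\downarrow}x$ disjoint from $L_n$. So ${\downarrow}x$ is recurrent.

*Case 2: $\ell_c(k)$ is unbounded for some live $c$.* We pass to subsequences freely. Then, for one atom $D^*$ of $I_c$, the word $?_cu_k$ has a factor in $D^*$ whose length tends to infinity.

Put $z'_k=u_k(y_k)\ge z_k$. We may assume that $(z'_k)$ is increasing. Its downward closure $J$ contains $I$, and $I\Rightarrow_BJ$. So $J$ is derivable and bad, and (★) gives a word $s\in D_c^*\setminus J_c$.

The word $(z'_k)_c$ has three properties.

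- It is a suffix of $!_cu_k$, because $?_cu_k\notin I_c$.
- It contains $\tilde D^{n_k}$ as a subword with $n_k\to\infty$, because $D^*\subseteq I_c$.
- By (S2), it splits into at most $2|s|$ factors, each a single letter or avoiding a letter of $D_c$.

By (S1), one of these factors contains $\tilde D^{\lfloor n_k/(2|s|)\rfloor}$. For large $k$ this factor is not a single letter, so it avoids some $b\in D_c$. We may take $b$ independent of $k$. Together with Lemma 14, this gives a flush. ∎

**Lemma 16.** *If a derivable ideal ${\downarrow}x$ is recurrent, then there is a crossing fork.*

*Proof.* Let $P=\{u\in\Gamma^*\mid x\xrightarrow{u}x\}$. This monoid meets every cycle at ${\downarrow}x$. So it is not scalar and, by Lemma 14, it contains a word $u_*$ using all of $\Gamma$. If four words of $P$ cross, we are done. Assume that no four do.

Fix a live channel $c$ and omit it from the notation $!_c$ and $?_c$. By Lemma 14, we can apply Lemma 3(c) to $\mathcal W={!P}$ and $\mathcal R={?P}$, with $w_*={!u_*}$ and $r_*={?u_*}$.

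*No loop makes a profit.* We claim that
$$\bar\sigma(!u)\le\bar\rho(?u)\qquad\text{for all }u\in P\text{ with }?u\ne\varepsilon.\tag{2}$$
Otherwise $\lambda(!u,?u)>1$. Also $\lambda(!u,r_*)>0$, so $!u$ contains every letter of $D_c$. For each $j$ and all large $n$ we have $(?u)^n\preceq(!u)^{n-j}$, so channel $c$ of $u^n(x)$ contains $(!u)^j$. The sequence $u^n(x)$ is increasing. Its downward closure $J$ contains $x$, is derivable by the scheme $u^*$, and has $D_c^*\subseteq J_c$. This contradicts (★).

*Loops can be completed quickly.* The set of configurations from which $x$ is reachable is upward closed, so it has finitely many minimal elements. Hence there is $k\ge\max(1,|x_c|)$ such that every prefix $p$ of a word of $P$ has a completion $pv\in P$ with $|v|\le k$.

*Few useful messages are in transit.* Consider a run from $x$ to $x$ on a word of $P$, and a prefix $p$ of that word. Let $s$ consist of the messages that are in $c$ after $p$ and are received later. Then $?p\cdot s={?p'}$ for some prefix $p'$, and $?p'\preceq x_c\cdot{!p}$.

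Take completions $pv$ and $p'v'$, and put $u=u_*^k\,pv\,u_*^k\in P$. Every word of $D_c^*$ of length at most $k$ embeds in $w_*^k$. Hence $?(p'v')\preceq{!u}$. If $s\ne\varepsilon$, then (R2), Lemma 3(c) and (2) give
$$\bar\rho(?(p'v'))\le\bar\sigma(!u)\le\bar\rho(?u).$$
By Lemma 3(a) and (b),
$$\rho(?p)+|s|\le\rho(?p')\le\rho(?p)+O(1).$$
So $|s|$ is at most a constant $\ell_c$ that depends neither on the run nor on $p$.

*Conclusion.* In a run from $x$ to $x$, we may lose at once every sent message that is neither received later nor part of the final $x$. Each live channel $c$ then never holds more than $\ell_c+2|x_c|$ messages.

So $P$ is read by the finite graph of configurations that are reachable from $x$ and satisfy these bounds. Since $P$ is not scalar, this graph has four closed walks that cross at some vertex $y$. The ideal ${\downarrow}y$ is derivable, and we have a crossing fork. ∎

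Lemmas 14–16 complete the proof of Proposition 13, and hence of Theorem 11.

## 6. Undecidable Cases

### 6.1 The Dichotomy

**Theorem 17.** *Fix a contract. If it is not crossed, then every LCS that obeys it is trace scalar, and liveness is decidable for these systems. If it is crossed, then liveness is undecidable for the LCS that obey it, even for those that use a single channel. It is decidable which case holds.*

By Lemma 7 and Theorem 8, only the undecidability remains. A crossing need not let us encode letters so that wrong receptions are impossible. With $(aab,abb;aab,abb)$, for example, anything can be received from enough copies of anything. We build a code in which every wrong reception has an irrecoverable cost.

Fix a crossing and write $\lambda_{ij}=\lambda(w_i,r_j)$. Replace $w_i$ by $w_i^{a_i}$ and $r_i$ by $r_i^{a_i\lambda_{ii}}$, for positive integers $a_i$ that make these exponents integral. The diagonal rates become $1$, and the product of the other two is less than $1$. Choosing the ratio $a_0/a_1$ suitably, we obtain
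$$\lambda_{00}=\lambda_{11}=1,\qquad\lambda_{01},\lambda_{10}\le\theta<1.$$
Fix $K$ such that $r_j^n\preceq w_i^m$ implies $n\le\lambda_{ij}m+K$, and such that $r_i^{m-K}\preceq w_i^m$ for all $m\ge K$.

Let $\Lambda$ be a finite alphabet with at least two letters. Choose distinct rationals $\alpha_a\in[1/3,2/3]$ for $a\in\Lambda$, and let $\beta$ be the least distance between two of them. For a multiple $N>3K$ of their denominators, put
$$X_a=w_0^{\alpha_aN}\,w_1^{(1-\alpha_a)N},\qquad Y_a=r_0^{\alpha_aN-K}\,r_1^{(1-\alpha_a)N-K}.$$
Then $Y_a\preceq X_a$.

**Lemma 18.** *One can compute an $N$ with the following property. Let $z\in M^*$, $m\in\mathbb N$ and $x,y\in\Lambda^\omega$ satisfy*
$$Y_{y_0}\cdots Y_{y_{n-1}}\preceq z\,X_{x_0}\cdots X_{x_{n+m-1}}\qquad\text{for all }n.$$
*Then there is an integer $k\le m$ such that $y_n=x_{n+k}$ for all large $n$.*

*Proof.* Put $\epsilon=11(K+1)/N$, $\gamma=(1-\theta)/2$ and $\eta=24\epsilon/\gamma$. Choose $N$ so large that
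$$\eta<1/6\qquad\text{and}\qquad\gamma(\beta-2\eta)-4\epsilon>3\eta.\tag{3}$$

Lay out $X_{x_0}X_{x_1}\cdots$ on the half-line, giving each copy of $w_i$ an interval of length $1/N$ and colour $i$. Thus $X_{x_j}$ occupies $[j,j+1)$. Embed $Y_{y_0}Y_{y_1}\cdots$ greedily, and consider only indices $n$ for which the embedding is past $z$ and past position $2$.

Let $h_n$ be the right end of the copy that holds the last letter of $Y_{y_{n-1}}$. The *lag* $e_n=h_n-n$ is at most $m$. Put $\delta_n=e_{n+1}-e_n$.

The word $Y_{y_n}$ expects colour $0$ on $[h_n,h_n+\alpha_{y_n}]$ and colour $1$ on the rest of $[h_n,h_n+1]$. Let $\nu_n$ be the total length of the part of this interval that has the unexpected colour.

*Step 1: unexpected colours increase the lag.* We show that
$$\delta_n\ge\gamma\nu_n-4\epsilon.\tag{4}$$
This is clear if $\delta_n>1$, so assume $\delta_n\le1$. Write $h=h_n$, $h'=h_{n+1}$ and $\alpha=\alpha_{y_n}$. Let $g$ be the right end of the copy that holds the last letter of the $r_0$-part of $Y_{y_n}$. Let $\mu_0$ be the length of colour $1$ in $[h,g]$, and $\mu_1$ the length of colour $0$ in $[g,h']$.

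The $r_0$-part embeds in $[h-1/N,g]$, which consists of at most ten monochromatic runs. A run of $j$ copies of $w_i$ hosts at most $\lambda_{i0}j+K$ complete copies of $r_0$, and at most one copy straddles each boundary between runs. Summing, and arguing likewise for the $r_1$-part, we get
$$g-h\ge\alpha+(1-\theta)\mu_0-\epsilon,\qquad h'-g\ge1-\alpha+(1-\theta)\mu_1-\epsilon.$$
Put $\delta'=\delta_n+2\epsilon$. These inequalities give $\mu_0+\mu_1\le\delta'/(1-\theta)$, $|g-h-\alpha|\le\delta'+\epsilon$ and $h'\ge h+1-2\epsilon$. Therefore
$$\nu_n\le\mu_0+\mu_1+|g-h-\alpha|+2\epsilon\le\delta'/\gamma+3\epsilon,$$
which implies (4).

*Step 2: misalignment and wrong letters produce unexpected colours.* Write $h_n=j+t_n$ with $j$ an integer and $|t_n|\le1/2$.

If $t_n\ge0$, compare the last third of $[h_n,h_n+1]$, where colour $1$ is expected, with $[j+1,j+4/3]$, which has colour $0$. If $t_n<0$, compare its first third with $[j-1/3,j]$. In both cases the overlap has length $\min(|t_n|,2/3-|t_n|)$, so
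$$\nu_n\ge|t_n|/3.\tag{5}$$
The length of colour $0$ in $[h_n,h_n+1]$ is within $\nu_n$ of $\alpha_{y_n}$, and within $|t_n|$ of $\alpha_{x_j}$. So
$$y_n\ne x_j\quad\text{implies}\quad\nu_n\ge\beta-|t_n|.\tag{6}$$

*Step 3: the lag settles.* By (4) and (5), the lag increases by at least $4\epsilon$ whenever its distance to the integers is at least $\eta$. In all cases it decreases by at most $4\epsilon\le\eta$. Hence, for every integer $k$, it never passes from $\ge k-2\eta$ to $<k-2\eta$, nor from $\ge k+\eta$ to $<k+\eta$.

Let $k$ be the largest integer such that $e_n\ge k-2\eta$ for some $n$. It exists, and $k\le m$, because $e_n\le m$. From that $n$ on, the lag stays in $[k-2\eta,k+1-2\eta)$. It never reaches $k+\eta$, since it would then increase by $4\epsilon$ forever. So it stays in $[k-2\eta,k+\eta)$.

For these $n$ we have $j=n+k$, $|t_n|\le2\eta$ and $\delta_n<3\eta$. If $y_n\neq x_{n+k}$, then (4), (6) and (3) give $\delta_n>3\eta$. So $y_n=x_{n+k}$. ∎

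**Proposition 19.** *Liveness is undecidable for the systems that obey a crossed contract, even if they use only one channel.*

*Proof.* Let $r\preceq w$ and $(w_0,w_1;r_0,r_1)$ witness that the contract is crossed, and let $Z$ be a deterministic Turing machine. Encode the configurations of $Z$ on a finite tape as words, one letter per cell.

There is a nondeterministic letter-to-letter transducer that processes consecutive *segments* $\#s$, where $s$ is a configuration, and outputs $\#s'$ with $|s'|=|s|$, as follows.

- If $s$ is not halting, then $s'$ is its successor, which must fit on the tape.
- If $s$ is halting, then $s'$ is the initial configuration on a blank tape, and the segment ends with an accepting transition.

Let $\Lambda$ be its alphabet, and take the words $X_a,Y_a$ from Lemma 18. Our LCS sends $w$, receives $r$, and sends a nonempty sequence of blocks $X_a$ of its choice. It then follows the transducer: for a transition with input $a$ and output $b$, it receives $Y_a$ and sends $X_b$. This system obeys the contract. The set $F$ marks the accepting transitions of the transducer.

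If $Z$ halts, the system can send the code of $\#s$, for a long enough initial configuration $s$. Since $Y_a\preceq X_a$, it can then simulate $Z$ over and over, using $F$ infinitely often.

Conversely, take an infinite trace that uses $F$ infinitely often. Let $m+1$ be the number of blocks initially sent. Let $x$ be the sequence of all blocks sent, and $y$ the sequence of blocks received. The output of step $n$ is $x_{n+m+1}$.

By (1), Lemma 18 applies with $z=w$. Put $L=m+1-k\ge1$. For all large $n$, the output of step $n$ is the input of step $n+L$. The symbol $\#$ occurs at the same steps in the input and in the output. So, for large $n$, a segment $\#s$ read from step $n$ gives rise to the segment $\#s'$ read from step $n+L$.

The late segments thus form at most $L$ chains, and one chain contains two accepting segments. After the first, the chain restarts from the initial configuration and follows the computation of $Z$ up to a halting configuration. So $Z$ halts. ∎

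This proves Theorem 17. For one-sided contracts, the criterion is the classical one.

**Corollary 20.** *Suppose that, for each channel, one of $W_c,R_c$ is $M^*$. Liveness is decidable for the systems that obey the contract if and only if, for each channel, the other language is bounded.*

*Proof.* A channel with a bounded language contributes no crossing (Section 3.3).

A trim deterministic automaton for an unbounded regular language has a state with two noncommuting loops. Taking powers, we get distinct loops $u,v$ of equal length. We have $\lambda(uu,uu)=\lambda(uv,uv)=1$, and the other two rates are at most $1$. If $\lambda(uu,uv)=1$, the greedy embedding skips finitely many letters. Then $uv$ is conjugate to $uu$, hence a square, and $u=v$.

So $(uu,uv;uu,uv)$ is a crossing. Taking both $w$ and $r$ to be a word that leads to that state shows that the contract is crossed. ∎

### 6.2 General Trace Bounded WSTS

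Section 6.2 of [6] asserts that ω-regular emptiness is decidable for trace bounded complete deterministic WSTS with computable predecessor bases and accelerations. Here the acceleration of a word $u$ maps a state $s\le u(s)$ to $\sup_nu^n(s)$. The assertion needs a further hypothesis.

**Proposition 21.** *No algorithm decides, given such a system by programs for these operations, whether some infinite trace contains a given letter infinitely often.*

*Proof.* Let $Z$ be a Turing machine. The states are $\{p,q\}\times(\mathbb N\cup\{\omega\})$, ordered within each copy as usual, and the initial state is $(p,0)$. There are three letters.

- The letter $a$ maps $(p,n)$ to $(p,n+1)$, where $\omega+1=\omega$.
- The letter $b$ maps $(p,n)$ to $(q,n)$.
- The letter $f$ is defined on $(q,n)$ for $n\ge1$. It fixes $(q,n)$ if $n=\omega$ or if $Z$ halts within $n$ steps. Otherwise it maps $(q,n)$ to $(q,n-1)$.

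These maps are monotone and continuous, with open domains, and predecessor bases are computable. Only powers of $a$ and of $f$ can be accelerated. The former lead to $(p,\omega)$, and the latter fix every state at which their acceleration is defined. So accelerations are computable.

The traces lie in $a^*b^*f^*$. Some infinite trace contains $f$ infinitely often if and only if $Z$ halts. ∎

The argument in [6] infers an infinite run from a loop at a limit state. Above, $f$ loops at $(q,\omega)$ whether or not $Z$ halts. The later LTL procedure of [4] includes an effectiveness hypothesis on increasing sequences that separates these situations. In our proof, the same distinction is made by the nonnegative effect in Lemma 9 and by allowing only finitely many simulated receives in Proposition 10. The decidability of trace boundedness in [6] is not affected.

## 7. One Number per Channel

Among regular restrictions on what each channel sends and receives, liveness is decidable exactly for those under which each channel eventually carries a single number. A user need not supply such a restriction, since Theorem 11 finds a scalar description of the traces whenever one exists.

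Some finite-state systems are not trace scalar, and this cannot be avoided. If a decidable class with computable reachability sets contained every LCS with finitely many reachable configurations, then that finiteness would be decidable, contrary to [13].

The dichotomy concerns liveness only, and our proofs give no complexity bounds. The complexity of trace scalarity, and of liveness under a fixed contract that is not crossed, remain to be determined.

## References

1. P. A. Abdulla, A. Collomb-Annichini, A. Bouajjani and B. Jonsson. Using forward reachability analysis for verification of lossy channel systems. *Formal Methods in System Design* 25(1):39–65, 2004.
2. P. A. Abdulla and B. Jonsson. Verifying programs with unreliable channels. *Information and Computation* 127(2):91–101, 1996.
3. P. A. Abdulla and B. Jonsson. Undecidable verification problems for programs with unreliable channels. *Information and Computation* 130(1):71–90, 1996.
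4. M. Blondin, A. Finkel and J. Goubault-Larrecq. Forward analysis for WSTS, part III: Karp–Miller trees. *Logical Methods in Computer Science* 16(2), 2020. arXiv:1710.07258.
5. B. Bollig, A. Finkel and A. Suresh. Bounded reachability problems are decidable in FIFO machines. *Logical Methods in Computer Science* 18(1), 2022. arXiv:2105.06723.
6. P. Chambart, A. Finkel and S. Schmitz. Forward analysis and model checking for trace bounded WSTS. *Theoretical Computer Science* 637:1–29, 2016. arXiv:1004.2802.
7. P. Chambart and Ph. Schnoebelen. Mixing lossy and perfect fifo channels. In *CONCUR*, 2008.
8. J. Esparza. On the decidability of model checking for several μ-calculi and Petri nets. In *CAAP*, 1994.
9. A. Finkel and J. Goubault-Larrecq. Forward analysis for WSTS, part I: Completions. In *STACS*, 2009. arXiv:0902.1587.
10. A. Finkel and J. Goubault-Larrecq. Forward analysis for WSTS, part II: Complete WSTS. *Logical Methods in Computer Science* 8(3), 2012. arXiv:1208.4549.
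11. S. Ginsburg and E. H. Spanier. Bounded ALGOL-like languages. *Transactions of the AMS* 113:333–368, 1964.
12. R. M. Karp and R. E. Miller. Parallel program schemata. *Journal of Computer and System Sciences* 3(2):147–195, 1969.
13. R. Mayr. Undecidable problems in unreliable computations. *Theoretical Computer Science* 297:337–354, 2003.
14. Ph. Schnoebelen. On flat lossy channel machines. In *CSL*, 2021. arXiv:2007.05269.
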